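# The Depth at Which Per-Layer Learning Rates Fit Separated Data in One Step: ReLU Networks in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting the Hessian on the layer-wise components of the gradient yields one learning rate per layer. The resulting method, proposed by Wolinski, lies between Cauchy's steepest descent and Newton's method. We determine where it lies for fully connected ReLU networks without biases, trained in full batch with the square loss in the infinite-width kernel regime.

For a large number $n$ of unit inputs with pairwise angles at least $\delta\in[1/n,1]$, the answer depends on how the depth $L$ compares with

$$L_*=\Big(\frac{\log^2 n}{\delta}\Big)^{1/3}+\frac{\log n}{\log(2+\delta\log n)} .$$

Above a constant multiple of $L_*$, every step divides the training residual by $n$. Gradient descent does the same with per-layer learning rates that depend only on $L$ and $\delta$. Below a smaller multiple of $L_*$, there is a high-dimensional data set on which the method needs $\sqrt n/2$ steps to halve the residual, as does every constant choice of per-layer learning rates. For fixed $\delta$, the critical depth is thus of order $\log n/\log\log n$.

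Negative learning rates are essential: nonnegative schedules need order $n^{1/3}/L$ steps in the worst case. Finally, fast convergence persists at a width polynomial in $n$ and $2^L$, for the fixed learning rates and for a damped form of the method.

## 1 Introduction

Wolinski [1] proposed to choose the learning rates of the $S$ layers of a network by solving an $S\times S$ system $\bar{\mathbf H}\eta=\bar{\mathbf g}$, obtained by projecting the Hessian. With one group of parameters, this is steepest descent with exact line search. With one group per parameter, it is Newton's method. The rate proved in [1] concerns block-diagonal quadratics, in which the layers do not interact. How much ill-conditioning the method removes in an actual network is left open.

A wide network is a natural test. Its loss is nearly quadratic, so a Gauss–Newton step, which solves $n$ linear equations, fits $n$ examples at once. One might expect to need about $n$ learning rates for the same effect. We show that, for well-separated inputs, about $\log n/\log\log n$ suffice.

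**Main contribution: cancellation between layers.** The tangent kernel of a bias-free ReLU network with $L$ hidden layers is a sum of $L+1$ layer-wise kernels. Each is a function of the angle between two unit inputs, and per-layer learning rates replace their sum by a linear combination. We ask how small a combination equal to $1$ at angle $0$ can be at all angles above $\delta\le 1$. The answer is

$$\exp\big(-L\log(1+\sqrt{L\delta})\big),$$

up to absolute constants in the exponent and in front (Theorem 1).

**Application: convergence rate.** In the kernel regime, with the square loss and $\delta$-separated inputs, we deduce upper and lower bounds on the rate of the method (Theorem 2). They determine the critical depth up to a constant factor (Corollary 1). We also show that this speed is lost when the learning rates are nonnegative (Theorem 3).

**Application: finite width.** We extend the upper bound to sufficiently wide finite networks. There, $\bar{\mathbf H}$ is the projection of the true Hessian, with a small damping (Theorem 4).

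**Structure of the paper.** Section 2 reviews earlier work. Section 3 states the main estimate, and Sections 4 and 5 give its applications. Section 6 discusses limitations. All proofs are in the appendices.

## 2 Context and motivation

### 2.1 Per-layer learning rates

Optimizing the coefficients of several search directions at once is known in linear algebra as multipreconditioning [2]. For neural networks, Dandi and Jacot [3] compare the frequencies favored by the kernels of different layers. Pang et al. [4] optimize layer-wise learning rates over two steps in shallow linear networks. These works do not study how accurately the layer-wise kernels can cancel one another.

### 2.2 Conditioning of the tangent kernel

Wide networks are governed by the neural tangent kernel [5, 6, 7]. Depth improves its conditioning for ReLU [8]. However, with a common learning rate, the condition number remains of order $n$ as the depth grows [9]. Two remedies are well understood.

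**Changing the activation.** Agarwal, Awasthi and Kale [10] show that centered and normalized activations give a bounded condition number at depth $O(\log(n/\delta))$. This is the closest earlier result. Its mechanism is that centered layers decorrelate their inputs, whereas standard ReLU layers align them. Simon, Anand and DeWeese [11] design activations that realize a prescribed kernel.

**Changing the direction.** Natural gradient descent and several of its approximations converge quickly on wide networks [12, 13]. They multiply the gradients by data-dependent matrices.

### 2.3 Motivation

We keep both the standard activation and the direction of each layer's gradient. Only $L+1$ scalars remain free, and these are the scalars computed in [1]. The experiments in [1] suggest that the off-diagonal entries of $\bar{\mathbf H}$ matter. Our aim is to quantify what they can achieve.

## 3 Combining the layer-wise kernels

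The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

**The network.** For an input $x=x^0\in\mathbb R^d$, let

$$h^{l+1}=W_lx^l\quad(0\le l\le L),\qquad x^l=\sqrt{2/m}\,\max(h^l,0)\quad(1\le l\le L),\qquad f(x)=h^{L+1}\in\mathbb R .$$

The hidden layers have width $m$, and the weights are initially independent standard Gaussians. This is He initialization, up to a rescaling of each layer.

The inputs $x_1,\dots,x_n$ are unit vectors. They are *$\delta$-separated* if their pairwise angles $\theta_{ij}$, $i\ne j$, are at least $\delta$. The residual is $r=(f(x_i)-y_i)_i$, and the loss is $\mathcal L=\frac12\|r\|^2$. A step with learning rates $\eta\in\mathbb R^{L+1}$ is

$$W_l\leftarrow W_l-\eta_lG_l,\qquad G_l=\partial\mathcal L/\partial W_l. \tag{1}$$

**The kernels.** Define $\varphi:[0,\pi]\to[0,\pi/2]$ and $p$ by

$$\cos\varphi(\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad p(\theta)=1-\frac\theta\pi ,$$

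and let $\varphi_l$ be the $l$-th iterate of $\varphi$. At infinite width, the contribution of $W_l$ to the tangent kernel is [5, 6]

$$K_l(\theta)=\cos\varphi_l(\theta)\prod_{j=l}^{L-1}p(\varphi_j(\theta)). \tag{2}$$

Note that $K_l(0)=1$ and $|K_l|\le1$. We write $K_\eta=\sum_l\eta_lK_l$ and

$$E=E(L,\delta)=L\log\big(1+\sqrt{L\delta}\big).$$

**Theorem 1.** *Let $L\ge1$ and $0<\delta\le1$.*

*(a) There is $\eta^*\in\mathbb R^{L+1}$, depending only on $L$ and $\delta$, such that*

$$K_{\eta^*}(0)=1,\qquad \max_{[\delta,\pi]}|K_{\eta^*}|\le Ce^{-cE},\qquad\|\eta^*\|_1\le C^L .$$

*(b) Every $\eta\in\mathbb R^{L+1}$ satisfies*

$$|K_\eta(0)|\le 2e^{CE}\max_{[\delta,\pi/2]}|K_\eta| .$$

Part (b) places no restriction on the size of the learning rates.

**Outline of the proof.** The early layers compress all angles into an interval of length $O(1/L)$. On that interval, the kernels of the last layers can imitate polynomials of degree proportional to $L$. Part (a) follows by imitating a Chebyshev polynomial (Appendix B).

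For part (b), we use a coordinate in which each layer acts as a unit translation. A finite difference of the rescaled $K_\eta$ is then the Laplace transform of a function with few sign changes, which limits cancellation (Appendix C).

## 4 Application: convergence rate

### 4.1 Presentation

Let $\mathbf K_l=(K_l(\theta_{ij}))_{i,j\le n}$ and $\mathbf K_\eta=\sum_l\eta_l\mathbf K_l$. By the *kernel regime* we mean the infinite-width dynamics

$$r_{t+1}=r_t-\mathbf K_{\eta^{(t)}}r_t . \tag{3}$$

The initial residual is arbitrary, since the labels are. The projected derivatives of [1] are

$$\bar g_l=\|G_l\|_F^2,\qquad \bar H_{ll'}=\frac{\partial^2\mathcal L}{\partial W_l\,\partial W_{l'}}[G_l,G_{l'}]. \tag{4}$$

In the kernel regime they equal $r^T\mathbf K_lr$ and $r^T\mathbf K_l\mathbf K_{l'}r$.

**Method 1** ([1], with the gradient as direction). At each step, take any solution $\eta^{(t)}$ of $\bar{\mathbf H}\eta=\bar{\mathbf g}$.

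These are the normal equations for minimizing $\|r_t-\mathbf K_\eta r_t\|$. The cubic regularization of [1] vanishes here, because the loss is quadratic.

**Theorem 2.** *Consider (3), with $n,L\ge1$ and $0<\delta\le1$.*

*(a) On every $\delta$-separated data set, Method 1 and the constant choice $\eta^{(t)}=\eta^*$ both satisfy*

$$\|r_{t+1}\|\le Cne^{-cE}\|r_t\| .$$

*(b) There are $n$ inputs in $\mathbb R^{2n}$, $\delta$-separated, and a residual $r_0\neq0$, for which Method 1 and every constant choice of $\eta$ satisfy*

$$\|r_t\|\ge\Big(1-\frac{CLe^{CE}}{n}\Big)_+^{\,t}\|r_0\|\qquad(t\ge1).$$

**Corollary 1.** *Consider (3), with $n\ge C$ and $1/n\le\delta\le1$. Let*

$$L_*(n,\delta)=\Big(\frac{\log^2 n}{\delta}\Big)^{1/3}+\frac{\log n}{\log(2+\delta\log n)} .$$

*If $L\ge CL_*$, each step in Theorem 2(a) divides the residual norm by at least $n$. If $L\le cL_*$, the iterations in Theorem 2(b) need at least $\sqrt n/2$ steps to halve it.*

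### 4.2 Properties

**No preconditioner has to be computed.** The vector $\eta^*$ works for all $\delta$-separated inputs and all labels. Above the critical depth, one backward pass therefore solves the Gauss–Newton equations to relative accuracy $1/n$.

**Some layers must move uphill.** The next result allows the learning rates to be chosen with full knowledge of the data.

**Theorem 3.** *For all $n,L\ge1$, there are $n$ inputs in $\mathbb R^{2n}$, $\pi/3$-separated, and a residual $r_0\ne0$ with the following property. For every sequence $\eta^{(t)}\in[0,\infty)^{L+1}$, the dynamics (3) satisfy $\|r_t\|>\frac12\|r_0\|$ whenever $t\le cn^{1/3}/L$.*

**The off-diagonal entries are necessary.** Keeping only the diagonal of $\bar{\mathbf H}$ gives nonnegative learning rates. So does taking the positive part of $\eta$, as in the implementation of [1]. Without momentum, both variants fall under Theorem 3. On its data set, at depth $C\log n/\log\log n$, they need $n^{1/3-o(1)}$ steps to halve the residual, while Method 1 needs one.

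## 5 Application: networks of finite width

At finite width, derivatives are computed with the activation patterns held fixed, as in automatic differentiation. They are the true derivatives wherever no preactivation vanishes.

**Theorem 4.** *Let the inputs be $\delta$-separated, with $0<\delta\le1$, and let $|y_i|\le1$. Let $\varepsilon,\beta\in(0,1/2]$, and assume*

$$L\ge CL_*(n/\varepsilon,\delta),\qquad m\ge\big(2^Ln/(\varepsilon\beta)\big)^C .$$

*With probability at least $1-\beta$, the iteration (1) satisfies $\|r_{t+1}\|\le\varepsilon\|r_t\|$ at every step with $r_t\ne0$, for both choices*

$$\eta^{(t)}=\eta^*\qquad\text{and}\qquad\eta^{(t)}=\big(\bar{\mathbf H}+\mu\|r_t\|^2\mathbf I\big)^{-1}\bar{\mathbf g},\quad\mu=\Big(\frac{\varepsilon}{4\|\eta^*\|_1}\Big)^2 .$$

*Here $\bar{\mathbf g}$ and $\bar{\mathbf H}$ are given by (4) at the current weights.*

For fixed $\delta$ and the smallest admissible depth, the required width is polynomial in $n/(\varepsilon\beta)$.

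## 6 Discussion

For wide ReLU networks, the position of Method 1 between steepest descent and Newton's method is set by the depth. The critical depth grows only polylogarithmically with $n$ at a given separation.

**Scope of the lower bounds.** They concern the kernel regime, bias-free networks and high-dimensional inputs. Theorem 2(b) does not cover momentum or arbitrary time-varying signed learning rates.

**Generalization and noise.** Our results concern the training loss. A step with $\eta^*$ barely changes the predictions at angles above $\delta$ from all the data. The construction also relies on accurate cancellation, and we make no claim about minibatches or practical widths.

## A Preliminaries

Let $D(s)$ be the closed complex disc of radius $s$ about $0$, and let $\|\cdot\|_s$ be the supremum norm on it. The *order* of a function is its order of vanishing at $0$. Notation introduced in Appendices B to F is local to each of them.

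We use three classical facts.

- **Chebyshev bounds.** A polynomial of degree $N$ bounded by $1$ on $[-1,1]$ is bounded by $(2|z|+1)^N$ at $z\in\mathbb C$, and by $T_N(z)$ at real $z\ge1$. For $x\ge0$, the Chebyshev polynomial $T_N$ satisfies $\frac12(1+\sqrt x)^N\le T_N(1+2x)\le e^{2N\sqrt x}$.
- **Two-constants theorem** [14]. Fix a domain $U$, a segment $I\subset U$ and a compact set $U_0\subset U$. There is $\omega\in(0,1)$ such that every holomorphic $F$ with $|F|\le A$ on $U$ and $|F|\le V\le A$ on $I$ satisfies $|F|\le V^\omega A^{1-\omega}$ on $U_0$.
- **Jensen's bound.** If $U$ is a disc and $|F|\le A$ on $U$, then $F$ has at most $C_{U,U_0}\log(A/\max_{U_0}|F|)$ zeros in $U_0$.

**Lemma 1.** *(i) The map $\varphi$ is increasing and real-analytic on $[0,\pi]$. Moreover, $\varphi(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$ and $\varphi'(\pi)=0$.*

*(ii) For $0<\theta\le\pi$, we have $1/\theta+cl\le1/\varphi_l(\theta)\le1/\theta+Cl$.*

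*(iii) There is $\rho\in(0,1/4]$ such that, for $k\ge1$ and $0\le i\le j\le k$, the iterate $\varphi_j$ is holomorphic on $D(\rho/k)$, and on this disc*

$$|\cos\varphi_j|\le2,\qquad\tfrac12\le\Big|\prod_{i\le l<j}p\circ\varphi_l\Big|\le2 .$$

*Proof.* Differentiating the definition gives

$$(\cos\varphi)'(\theta)=-p(\theta)\sin\theta. \tag{5}$$

Thus $\cos\varphi$ decreases from $1$ to $0$, the map $\varphi$ is analytic on $(0,\pi]$, and $\varphi'(\pi)=0$. The identity

$$\sin^2\frac{\varphi}2=\sin^2\frac\theta2-\frac{\sin\theta-\theta\cos\theta}{2\pi}=\frac{\theta^2}4\Big(1-\frac{2\theta}{3\pi}+O(\theta^2)\Big)$$

gives analyticity at $0$, the expansion, and $\varphi(\theta)<\theta$ for $\theta>0$. Hence $1/\varphi(\theta)-1/\theta$ extends to a positive continuous function on $[0,\pi]$, which proves (ii).

Choose $\rho$ so that $|\varphi(\theta)|\le|\theta|(1+|\theta|)$ on $D(2\rho)$. On $D(\rho/k)$, induction gives $|\varphi_j(\theta)|\le|\theta|(1+2\rho/k)^j\le2\rho/k$. This implies (iii). ∎

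Define

$$\mathcal RF=\frac{F\circ\varphi}{p},\qquad\Delta=\mathcal R-\mathrm{Id},\qquad\psi=\Delta^4\cos .$$

By Lemma 1(i),

$$\Delta\theta^i=\frac{3-i}{3\pi}\theta^{i+1}+O(\theta^{i+2}). \tag{6}$$

**Lemma 2.** *The function $p\psi$ is real-analytic on $[0,\pi]$, and $(p\psi)'(\pi)=1/\pi$. The order $q$ of $\psi$ is finite and at least $5$.*

*Proof.* We have $p\psi=p\cos+F\circ\varphi$, where $F=(\mathcal R^3-4\mathcal R^2+6\mathcal R-4)\cos$ is analytic on $[0,\pi)$. Since $\varphi'(\pi)=0$, the derivative of $p\psi$ at $\pi$ is $1/\pi$. So $p\psi$ is not identically zero, and $q$ is finite. By (6), $\Delta^3\cos$ has order $3$, and one more application of $\Delta$ raises the order by at least $2$. ∎

## B Proof of Theorem 1(a)

### B.1 Approximation near the origin

The kernels (2) of a network of depth $k$ are

$$K^{(k)}_j=Q_k\,\mathcal R^j\cos\quad(0\le j\le k),\qquad Q_k=\prod_{l<k}p\circ\varphi_l .$$

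**Lemma 3.** *Let $k\ge4$. There is a linear map $\mathcal A$, defined on the functions $F$ holomorphic on $D(\rho/k)$, real on the real axis and of order at least $q$, with the following properties. The function $\mathcal AF$ is a real combination of $K^{(k)}_0,\dots,K^{(k)}_k$, whose coefficients have $\ell^1$ norm at most $C^k\|F\|_{\rho/k}$. It has order at least $q$, and*

$$|\mathcal AF(\theta)-F(\theta)|\le(Ck|\theta|)^k\|F\|_{\rho/k}\qquad\text{on }D(\rho/k).$$

The norm used below comes from the Borel transform, as in Écalle's treatment of parabolic fixed points (see [15]).

*Proof.* Choose $M\ge1$ such that the $j$-th Taylor coefficients of $\varphi(\theta)/\theta$ and $1/p$ are bounded by $M^j$. Put $\tau=1/(18\pi M^2)$. Let $X_s$ be the Banach space of real formal series $F=\sum_{i\ge s}F_i\theta^i$ with

$$\|F\|_X=\sum_i|F_i|\,\tau^i/i!<\infty .$$

It is an $\ell^1$ space with basis $e_i=i!\,\theta^i/\tau^i$.

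The coefficient of $\theta^{i+j}$ in $\mathcal R\theta^i$ is at most $\binom{i+j}{j}M^j$ in modulus. Together with (6), this gives

$$\Delta e_i=\frac{(3-i)\tau}{3\pi(i+1)}\,e_{i+1}+\sum_{j\ge2}a_{ij}e_{i+j},\qquad|a_{ij}|\le\frac{(M\tau)^j}{j!} .$$

For $i\ge5$, the first coefficient has modulus at least $\tau/(9\pi)$. The others have total modulus at most $(M\tau)^2=\tau/(18\pi)$. By a Neumann series, $\Delta:X_q\to X_{q+1}$ is an isomorphism.

Every $F\in X_q$ can therefore be written as $F=a\psi+\Delta\tilde F$, with $\tilde F\in X_q$ and $|a|+\|\tilde F\|_X\le C\|F\|_X$. Indeed, it suffices to choose $a$ to cancel the coefficient of $\theta^q$.

Apply this division $k-3$ times, starting from $F/Q_k$. Cauchy's estimates give $\|F/Q_k\|_X\le2e^{\tau k/\rho}\|F\|_{\rho/k}$, so

$$F/Q_k=\sum_{j=4}^ka_j\Delta^j\cos+O(\theta^{q+k-3}),\qquad|a_j|\le C^k\|F\|_{\rho/k}.$$

Set $\mathcal AF=Q_k\sum_ja_j\Delta^j\cos$. Expanding $\Delta^j$ in powers of $\mathcal R$ gives the coefficient bound. By Lemma 1(iii), $\mathcal AF-F$ is bounded by $C^k\|F\|_{\rho/k}$ on $D(\rho/k)$. Its order is at least $\max(q,k)$, so the Schwarz lemma completes the proof. ∎

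### B.2 Construction of the learning rates

Let $\Gamma\ge2$ be a large constant, fixed below. Put

$$k=\lfloor L/\Gamma\rfloor,\qquad N=\lfloor k/(2q)\rfloor,\qquad u=\varphi_{L-k}(\delta),\qquad v=\varphi_{L-k}(\pi).$$

If $N=0$, then $L$ and $E$ are bounded, and $K_{\eta^*}=K_L$ suffices. Assume $N\ge1$.

By Lemma 1(ii), $c/\Gamma\le kv\le C/\Gamma$, with constants independent of $\Gamma$. In particular $D(2v)\subset D(\rho/k)$ for large $\Gamma$. Write $\|\cdot\|=\|\cdot\|_{2v}$.

A polynomial $P$ of degree at most $k/2$ satisfies $\|P\|_{\rho/k}\le(C\Gamma)^{k/2}\|P\|$. Suppose also that $P$ is real and has order at least $q$. For $F=P$ or $F=P\cos\varphi_k$, Lemma 3 gives

$$\|\mathcal AF-F\|\le2(C/\Gamma)^k(C\Gamma)^{k/2}\|P\|\le100^{-k}\|P\|, \tag{7}$$

once $\Gamma$ is large enough. We fix such a $\Gamma$.

**An approximate solution.** Let $\Pi$ be the Chebyshev polynomial of degree $N$ for $[u,v]$, normalized by $\Pi(0)=1$. Then $|\Pi|\le1$ on $[0,v]$, so $\|\Pi\|\le11^N$ and $\|(1-\Pi)^q\|\le5^k$. Put

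$$F=-(1-\Pi)^q\cos\varphi_k,\qquad e=\mathcal AF-F .$$

The error $e$ has order at least $q$, and $\|e\|\le20^{-k}$ by (7).

**Making the zeros exact.** Let $\mathcal I$ be Hermite interpolation at the $N+q$ roots of $\theta^q\Pi$. For $x\in[0,v]$, the map $g\mapsto(g-g(x))/(\theta-x)$ has norm at most $2/v$, and $\|\theta-x\|\le3v$. Newton's interpolation formula thus gives $\|\mathcal I\|\le6^{N+q}\le6^k$.

Let $\mathcal P$ be the space of real polynomials of order at least $q$ and degree at most $N+q-1\le k/2$. The operator $\mathcal I\mathcal A$ maps $\mathcal P$ to itself. By (7), it is within $1/2$ of the identity. Hence some $P\in\mathcal P$ satisfies

$$\mathcal I\mathcal AP=-\mathcal Ie,\qquad\|P\|\le2(6/20)^k .$$

The function $\tilde e=e+\mathcal AP$ vanishes at $0$ and at the roots of $\Pi$, and $\|\tilde e\|\le1$. These roots lie in $(0,v]$, so $|\Pi|\ge1$ on the circle $|\theta|=2v$. The maximum principle gives $|\tilde e|\le|\Pi|$ on $D(2v)$.

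**Conclusion.** Since $\cos\varphi_k=K_k^{(k)}$, the function

$$\Phi=\cos\varphi_k+\mathcal AF+\mathcal AP=\big(1-(1-\Pi)^q\big)\cos\varphi_k+\tilde e$$

is a combination of the $K_j^{(k)}$, with coefficients of $\ell^1$ norm at most $C^L$. It satisfies $\Phi(0)=1$ and $|\Phi|\le2^q|\Pi|$ on $[0,v]$.

As $K_{L-k+j}=K^{(k)}_j\circ\varphi_{L-k}$, we can define $\eta^*$ by $K_{\eta^*}=\Phi\circ\varphi_{L-k}$. With $x=u/(v-u)$,

$$\max_{[\delta,\pi]}|K_{\eta^*}|\le\frac{2^q}{T_N(1+2x)}\le2^{q+1}(1+\sqrt x)^{-N}.$$

By Lemma 1(ii), $\varphi_j(\pi)\le\delta$ for some $j\le C/\delta$. Thus $u\ge\varphi_j(v)$, and $1/u-1/v\le C/\delta$. It follows that

$$x=\frac{1/v}{1/u-1/v}\ge cL\delta .$$

Since $N\ge cL$, the maximum is at most $Ce^{-cE}$. ∎

## C Proof of Theorem 1(b)

### C.1 Layers as translations

Let $\Omega_R$ be the set of complex numbers at distance more than $R$ from $(-\infty,0]$. The next lemma constructs the classical inverse Fatou coordinate [16] on this domain.

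**Lemma 4.** *For large $R$, there is a function $\vartheta$, holomorphic near $\overline{\Omega_R}$ and real and decreasing on $[R,\infty)$, with $\vartheta(z+1)=\varphi(\vartheta(z))$. With $\chi=\cos\vartheta$, it satisfies*

$$|\vartheta(z)|\le C/|z|,\qquad c|z|^{-3}\le|\chi'(z)|\le C|z|^{-3}\qquad\text{on }\overline{\Omega_R}.$$

*Moreover, $\vartheta(z)\sim3\pi/z$ and $\chi'(z)\sim9\pi^2z^{-3}$ as the distance from $z$ to $(-\infty,0]$ tends to infinity.*

*Proof.* For large $|w|$, we have $G(w):=3\pi/\varphi(3\pi/w)=w+1+\gamma/w+O(w^{-2})$, with $\gamma$ real. We seek $\Psi(z)=z+\gamma\log z+\xi(z)$ such that $\Psi(z+1)=G(\Psi(z))$. It suffices that

$$\xi(z)=-\sum_{j\ge0}e\big(z+j,\xi(z+j)\big), \tag{8}$$

where $e(z,\xi)=G(w)-w-1-\gamma\log(1+1/z)$ and $w=z+\gamma\log z+\xi$.

For $|\xi|\le1$, both $e$ and $\partial_\xi e$ are $O(|z|^{-3/2})$. On $\Omega_{R/2}$, we have $\sum_j|z+j|^{-3/2}\le CR^{-1/2}$. For large $R$, the right side of (8) is therefore a contraction on the holomorphic functions on $\Omega_{R/2}$ that are bounded by $1$ and real on the real axis. Let $\xi$ be its fixed point.

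Cauchy's estimate gives $|\Psi'(z)-1|\le C/\mathrm{dist}(z,(-\infty,0])$ on $\overline{\Omega_R}$. All the claims follow with $\vartheta=3\pi/\Psi$. ∎

By (5), $\chi'(z+1)=p(\vartheta(z))\chi'(z)$. Setting $a=\chi/\chi'$, we obtain

$$K_\eta(\vartheta(z))=\chi'(z+L)\,J(z),\qquad J(z)=\sum_{l=0}^L\eta_l\,a(z+l). \tag{9}$$

Likewise, the map $F\mapsto(F\circ\vartheta)/\chi'$ turns $\mathcal R$ into the unit translation. The fourth forward difference of $a$ is therefore

$$b=(\psi\circ\vartheta)/\chi' .$$

It satisfies $|b(z)|\le C|z|^{3-q}\le C|z|^{-2}$. Also, $b(z)\sim c_*z^{3-q}$ in the sense of Lemma 4, with $c_*\ne0$.

### C.2 A Laplace representation with few zeros

**Lemma 5.** *For $\mathrm{Re}\,z>R$, we have $b(z)=\int_0^\infty e^{-zs}B(s)\,ds$, where $B$ is real-analytic on $(0,\infty)$ and $|B(s)|\le Ce^{Rs}$. For every $\sigma>0$, the function $B$ has at most $C\sigma$ zeros in $(0,\sigma]$, counted with multiplicity.*

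*Proof.* Let

$$B(s)=\frac1{2\pi i}\int_{\partial\Omega_R}e^{sz}b(z)\,dz,$$

with the contour turning counterclockwise around the negative axis. This function is holomorphic and bounded by $Ce^{R|s|}$ for $\mathrm{Re}\,s>0$, and it is real for $s>0$. Fubini's theorem and Cauchy's formula in $\Omega_R$ give the representation.

For small $s>0$, move the contour to $\partial\Omega_{1/s}$ and rescale. Dominated convergence gives $B(s)\sim c_*s^{q-4}/(q-4)!$. So $B$ has no zeros near $0$.

We next show that $B$ is not too small at any large scale. The argument is in the spirit of Ostrowski's overconvergence theorem.

Let $\zeta$ be the inverse of $\vartheta$ on the real axis, and let $h=1/(\chi'\circ\zeta)$. The relations

$$\zeta=\zeta\circ\varphi-1,\qquad h=p\cdot(h\circ\varphi)$$

extend both functions analytically to $(0,\pi]$. They also give $\zeta'(\pi)=0$ and $h(\pi/2)\ne0$. For $\sigma\ge1$, consider

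$$F_\sigma(\theta)=(p\psi)(\theta)\,h(\varphi(\theta))-\int_0^\sigma e^{-\zeta(\theta)s}B(s)\,ds .$$

This function has three properties.

- It is holomorphic and bounded by $e^{C\sigma}$ on a fixed complex neighborhood of $[\vartheta(R+2),\pi]$.
- By Lemma 2, $F_\sigma'(\pi)=h(\pi/2)/\pi$, a nonzero number independent of $\sigma$.
- On $[\vartheta(R+2),\vartheta(R+1)]$, its first term is $b\circ\zeta$, so $F_\sigma=\int_\sigma^\infty e^{-\zeta s}B(s)\,ds$ there.

The two-constants theorem and Cauchy's estimate at $\pi$ now give

$$\int_\sigma^\infty e^{-(R+1)s}|B(s)|\,ds\ge e^{-C_1\sigma}.$$

For a large constant $C_2\ge2$, the range $s>C_2\sigma$ contributes at most $\frac12e^{-C_1\sigma}$. Hence $\max_{[\sigma,C_2\sigma]}|B|\ge\frac12e^{-C_1\sigma}$.

Apply Jensen's bound to $s\mapsto B(\sigma s)$, on a fixed disc in the right half-plane containing $[1,C_2]$. It shows that $B$ has at most $C\sigma$ zeros in $[\sigma,2\sigma]$. Summing over dyadic intervals completes the proof. ∎

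### C.3 Recovering the learning rates from the kernel

**Proposition 1.** *For $0<\delta\le1$ and $\eta\in\mathbb R^{L+1}$,*

$$\|\eta\|_1\le e^{C/\delta}(2+L\delta)^{CL}\max_{[\delta,\pi/2]}|K_\eta| .$$

The proof is a quantitative use of the Descartes–Laguerre rule of signs.

*Proof.* Let $A=\|\eta\|_1>0$, and let $V\le A$ be the maximum on the right. First assume $\delta\le\delta_0$, where $\delta_0$ is a small constant, and put $Z=1/\delta$. The fourth forward difference of $J$ is

$$H(z)=\int_0^\infty e^{-zs}Y(s)B(s)\,ds,\qquad Y(s)=\sum_l\eta_le^{-ls}.$$

*Step 1: $H$ is small on a disc.* We have $\vartheta([Z,2Z])\subset[\delta,\pi/2]$. By (9), $|J|\le C(L+Z)^3V$ on $[Z,2Z]$. Also $|J|\le C(L+Z)^3A$ for $|z-2Z|<7Z/4$. After rescaling by $Z$, the two-constants theorem bounds $J$ on $|z-2Z|\le3Z/2$. Thus, for an absolute $\omega>0$,

$$H_{\max}:=\max_{|z-2Z|\le Z}|H(z)|\le C(L+Z)^3V^\omega A^{1-\omega}. \tag{10}$$

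*Step 2: removing the sign changes.* Let $(s_i)$ and $(t_j)$ be the positive zeros of $B$ and $Y$, with multiplicity. There are at most $L$ numbers $t_j$. Set

$$M(s)=\prod_i\Big(1-\frac{s^2}{s_i^2}\Big)\prod_j\frac{s-t_j}{1+t_j}=\sum_{k\ge0}M_ks^k .$$

All positive zeros of $MYB$ have even multiplicity, so $MYB$ has constant sign on $(0,\infty)$. Lemma 5 gives $s_i\ge ci$, and the product formula for $\sinh$ then yields

$$\sum_k|M_k|s^k\le e^{C_3s}(1+s)^L\qquad(s\ge0).$$

Take $\delta_0$ small enough that $Z>2C_3+4R$. Termwise integration and Cauchy's estimates give

$$\begin{aligned}\int_0^\infty e^{-2Zs}|MYB|\,ds&=\Big|\sum_k(-1)^kM_kH^{(k)}(2Z)\Big|\le H_{\max}\sum_k\frac{|M_k|\,k!}{Z^k}\\&\le H_{\max}\int_0^\infty e^{-x/2}(1+x/Z)^L\,dx\le4(1+4L/Z)^LH_{\max}.\end{aligned} \tag{11}$$

The last inequality uses $1+x/Z\le(1+4L/Z)e^{x/(4L)}$.

*Step 3: the integral is large.* Fix a closed interval $I\subset[1,2]$ on which $B$ does not vanish. The means over $I$ of

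$$\log\frac{|s-t|}{1+t}\qquad\text{and}\qquad\log\frac{|e^{-s}-w|}{1+|w|}$$

are at least $-C$, uniformly in $t>0$ and $w\in\mathbb C$. Factor $\sum_l\eta_lw^l=\alpha\prod_j(w-w_j)$, and note that $A\le|\alpha|\prod_j(1+|w_j|)$. The mean of $\log|MYB|$ over $I$ is then at least $\log A-CL$. By convexity of the exponential, the left side of (11) is at least $e^{-4Z}C^{-L}A$.

Combining this with (10) and (11) gives

$$(A/V)^\omega\le C^Le^{4Z}(L+Z)^3(1+4L\delta)^L,$$

which is the claim for $\delta\le\delta_0$.

*Step 4: the case $\delta_0<\delta\le1$.* A fixed iterate of $\varphi$ maps a fixed complex neighborhood of $[\delta_0,\pi/2]$ into $\vartheta(\{\mathrm{Re}\,z>R\})$. From that iterate on, the cosines in (2) are values of $\chi$. The products are ratios $\chi'(z+j)/\chi'(z+i)$ with $i\le j$. Both are bounded, so the $K_l$ are bounded on this neighborhood, uniformly in $l$ and $L$.

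The two-constants theorem, with the segment $[1,\pi/2]$, gives $\max_{[\delta_0,\pi/2]}|K_\eta|\le CV^{\omega'}A^{1-\omega'}$ for an absolute $\omega'>0$. Applying the case $\delta=\delta_0$ and solving for $A$ finishes the proof. ∎

### C.4 Conclusion

Let $V=\max_{[\delta,\pi/2]}|K_\eta|$. If $L\delta\ge\rho/4$, Proposition 1 gives $|K_\eta(0)|\le\|\eta\|_1\le e^{CE}V$.

Otherwise, put $s=\rho/(2L)>2\delta$. Proposition 1, applied with $s/2$ in place of $\delta$, gives $\|\eta\|_1\le C^LV$. By Lemma 1(iii), $|K_\eta|\le4C^LV$ on $D(2s)$. Therefore a Taylor polynomial $P$ of $K_\eta$, of degree $N\le CL$, is within $V$ of $K_\eta$ on $[0,s]$. In particular $|P|\le2V$ on $[\delta,s]$, and

$$|K_\eta(0)|=|P(0)|\le2V\,T_N\Big(1+\frac{2\delta}{s-\delta}\Big)\le2Ve^{CL\sqrt{L\delta}}\le2Ve^{CE}.\qquad∎$$

## D Proofs of Theorem 2 and Corollary 1

**Upper bound.** The matrix $\mathbf I-\mathbf K_{\eta^*}$ has zero diagonal, and its other entries are bounded by $Ce^{-cE}$. Its operator norm is thus at most $Cne^{-cE}$. Method 1 minimizes the next residual norm over $\eta$, so it does at least as well as $\eta^*$.

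**The data set for the lower bound.** A *cluster* of size $N$ and angle $\theta\le\pi/2$ consists of the vectors

$$\sqrt{\cos\theta}\,e_0+\sqrt{1-\cos\theta}\,e_i\qquad(1\le i\le N),$$

where the $e_i$ are orthonormal. We place distinct clusters in orthogonal subspaces. We reach $n$ inputs by adding orthogonal vectors with zero initial residual. Dimension $2n$ suffices.

Let $M=2e^{CE}$ be the constant in Theorem 1(b). By separation, $(1,\dots,1)/M$ lies in the convex hull of the vectors $\pm(K_l(\theta))_l$, $\theta\in[\delta,\pi/2]$. Carathéodory's theorem gives angles $\theta_1,\dots,\theta_{L+2}$ in this interval and reals $\mu_j$ such that

$$\sum_j\mu_jK_l(\theta_j)=1\quad\text{for all }l,\qquad\sum_j|\mu_j|\le M .$$

Put $N=\lfloor(n-2)/(2L+4)\rfloor$. If $N<4M$, the claimed bound is trivial for large $C$. Assume $N\ge4M$.

For each $j\ge1$, take two clusters of size $N_j=N$ and angle $\theta_j$. For $j=0$, take two clusters of size $N_0=1$. The mean entry of $\mathbf K_l$ within a cluster of type $j$ is $m_{l0}=1$ for $j=0$, and $m_{lj}=1/N+(1-1/N)K_l(\theta_j)$ for $j\ge1$. Hence, for every $l$,

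$$\sum_{j\ge1}\mu_jm_{lj}=\nu:=1+\frac{\sum_j\mu_j-1}{N}\ge\frac12 . \tag{12}$$

**The residual.** Given numbers $\alpha_j\ge0$, choose $\omega\in[-\pi/4,0]$ such that

$$(\cos\omega+\sin\omega)\sum_j\alpha_j=\Big(\sum_j\alpha_j^2\Big)^{1/2}.$$

Let $w$ equal $\alpha_j\cos\omega/N_j$ on the first cluster of type $j$, and $\alpha_j\sin\omega/N_j$ on the second. All entries of $\mathbf K_l$ between distinct clusters equal $K_l(\pi/2)$. By the choice of $\omega$, their total contribution to $w^T\mathbf K_lw$ vanishes. Thus

$$w^T\mathbf K_lw=\sum_j\alpha_j^2m_{lj},\qquad\|w\|^2=\sum_j\alpha_j^2/N_j .$$

Define $w_1$ by $\alpha_0^2=\nu$ and $\alpha_j^2=\max(-\mu_j,0)$. Define $w_2$ by $\alpha_0=0$ and $\alpha_j^2=\max(\mu_j,0)$. These vectors have disjoint supports, with $\|w_1\|^2\ge1/2$ and $\|w_2\|^2\le M/N$. By (12), $w_1^T\mathbf K_lw_1=w_2^T\mathbf K_lw_2$ for every $l$.

Take $r_0=w_1+w_2$. Then $w_1-w_2$ is orthogonal to every $\mathbf K_lr_0$. For all $\eta$,

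$$\|r_0-\mathbf K_\eta r_0\|\ge\frac{\langle r_0,w_1-w_2\rangle}{\|w_1-w_2\|}\ge\Big(1-\frac{4M}N\Big)\|r_0\| .$$

**Later steps.** We use a monotonicity argument familiar from steepest descent [17]. Both kinds of iteration satisfy

$$\langle r_t,r_{t+2}\rangle=\|r_{t+1}\|^2 .$$

For constant $\eta$, this follows from the symmetry of $\mathbf K_\eta$. For Method 1, the normal equations give $r_{t+1}^T\mathbf K_lr_t=0$ for all $l$, so $\langle r_t,r_{t+2}\rangle=\langle r_t,r_{t+1}\rangle=\|r_{t+1}\|^2$.

By Cauchy–Schwarz, the ratios $\|r_{t+1}\|/\|r_t\|$ are nondecreasing. Since $N\ge cn/L$, Theorem 2(b) follows. ∎

**The critical depth.** Let $\ell=\log n\ge\log2$. If $\delta\ell\le1$, then $L_*\asymp(\ell^2/\delta)^{1/3}$ and $L_*\delta\le C$. If $\delta\ell\ge1$, then $L_*\asymp\ell/\log(2+\delta\ell)$ and $\log(1+\sqrt{L_*\delta})\asymp\log(2+\delta\ell)$. In both cases $E(L_*,\delta)\asymp\ell$.

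Moreover, $E(L,\delta)/L$ increases with $L$. So $L\ge CL_*$ makes the factor in Theorem 2(a) at most $1/n$.

If $L\le cL_*$ and $\delta\ge1/n$, then $e^{CE}\le n^{1/10}$ and $L\le Cn^{1/3}\log n$. For large $n$, Theorem 2(b) gives $\|r_t\|\ge(1-t/\sqrt n)\|r_0\|$. ∎

## E Proof of Theorem 3

Put $\alpha_l=1-K_l(\pi/2)\le1$ and $\beta_l=K_l(\pi/3)-K_l(\pi/2)$. On $[0,\pi/2]$, the factors in (2) are nonnegative and decreasing. By (5), the derivative of $\cos\varphi_l$ with respect to $\cos\theta$ is $\prod_{j<l}p\circ\varphi_j$. Hence

$$\beta_l\ge\frac12\prod_{j<L}p(\varphi_j(\pi/2))\ge cL^{-3}.$$

For the last inequality, remove a fixed number $j_0$ of initial factors. The remaining product is $\chi'(z+L-j_0)/\chi'(z)$ for a fixed $z$, and Lemma 4 applies.

Choose an integer $D\le CL^3$ with $D\beta_l\ge9$ for all $l$. Let $T=\lfloor cn^{1/3}/L\rfloor$, which we may assume is positive. For $0\le j\le T$, take two clusters of angle $\pi/3$ and size $1+Dj^2$, arranged as in Appendix D. For small $c$, this uses at most $n$ inputs.

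Let $v_j$ be the unit vector proportional to $+1$ on the first cluster of type $j$ and to $-1$ on the second. These vectors are orthonormal, and

$$\mathbf K_lv_j=(\alpha_l+D\beta_lj^2)\,v_j .$$

After $t\le T$ steps, the component along $v_j$ has been multiplied by $Q(j^2)$, where

$$Q(\xi)=\prod_{i<t}\Big(1-\sum_l\eta_l^{(i)}(\alpha_l+D\beta_l\xi)\Big).$$

Since the learning rates are nonnegative, $Q(-1/9)\ge1$.

Let $\lambda_j$ be the modulus at $-1/9$ of the $j$-th Lagrange polynomial for the nodes $0^2,\dots,T^2$. Then

$$\lambda_0=\prod_{i=1}^T\Big(1+\frac1{9i^2}\Big),\qquad\lambda_j=\frac{2\lambda_0}{9j^2+1}\cdot\frac{T!^2}{(T-j)!\,(T+j)!}\quad(j\ge1).$$

Thus $\sum_j\lambda_j\le e^{\pi^2/54}(1+\pi^2/27)<2$. For $r_0=\sum_j\sqrt{\lambda_j}\,v_j$, interpolation and Cauchy–Schwarz give

$$1\le\sum_j\lambda_j|Q(j^2)|\le\|r_0\|\,\|r_t\| .$$

As $\|r_0\|^2<2$, we conclude that $\|r_t\|>\|r_0\|/2$. ∎

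## F Proof of Theorem 4

We follow the concentration and perturbation scheme of [6, 7]. The argument is short because we can afford a constant factor per layer.

Put $\Lambda=2^Ln/(\varepsilon\beta)$, and write $X\lesssim Y$ for $X\le\Lambda^CY$. We use the standard bound $\|W_l\|_{\mathrm{op}}\le3\sqrt m$ for $l\ge1$, which fails with probability at most $e^{-m/2}$ per matrix. There are $O(n^2L)$ other random estimates, each following from Markov's inequality with a factor $\Lambda^C$. All of them hold together with probability at least $1-\beta$.

### F.1 Initialization

Subscripts $i,j$ refer to inputs. Define

$$D_i^l=\mathrm{Diag}(\mathbf 1_{h_i^l>0}),\qquad b_i^{L+1}=1,\qquad v_i^l=W_l^Tb_i^{l+1},\qquad b_i^l=\sqrt{2/m}\,D_i^lv_i^l .$$

Then $\partial f(x_i)/\partial W_l=b_i^{l+1}(x_i^l)^T$.

**Forward pass.** Condition on the preceding layers, and let $\theta$ be the angle between $x_i^{l-1}$ and $x_j^{l-1}$. The quantities $\langle x_i^l,x_j^l\rangle$ and $\frac2m\mathrm{tr}(D_i^lD_j^l)$ are averages of $m$ independent terms. Their means are $\|x_i^{l-1}\|\|x_j^{l-1}\|\cos\varphi(\theta)$ and $p(\theta)$.

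While the norms lie in $[1/2,2]$, the terms have bounded variance. By (5), the first mean is then a Lipschitz function of the preceding Gram matrix. The second is $\frac12$-Hölder. Induction gives

$$|\langle x_i^l,x_j^l\rangle-\cos\varphi_l(\theta_{ij})|\lesssim m^{-1/2},\qquad\big|\tfrac2m\mathrm{tr}(D_i^lD_j^l)-p(\varphi_{l-1}(\theta_{ij}))\big|\lesssim m^{-1/4}.$$

The coordinates of $h_i^l$ have bounded conditional density. So $\lesssim m^{2/3}$ of them lie in $[-m^{-1/3},m^{-1/3}]$.

**Backward pass.** The vector $v_i^l$ is the image of $W_L^T$ under a matrix of norm $\lesssim1$ that is independent of $W_L$. Gaussian moment bounds give $\|v_i^l\|_\infty\lesssim m^{1/12}$. Also $\|b_i^l\|\lesssim1$ and $\|r_0\|\lesssim1$.

For $1\le l<L$, let $P$ be the projection on the span of the $x_i^l$. Let $U$ be an independent copy of $W_l$, and put $\tilde W=W_l(\mathbf I-P)+UP$. Given $W_lP$ and all the other layers, $\tilde W$ is standard Gaussian, while $b_i^{l+1}$ and $D_i^l$ are fixed. Moreover,

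$$v_i^l-\tilde W^Tb_i^{l+1}=P(W_l-U)^Tb_i^{l+1}.$$

This is the image of $W_L^T$ under an independent matrix of rank at most $n$ and norm $\lesssim1$. Its norm is therefore $\lesssim1$. Replacing $v_i^l$ by $\tilde W^Tb_i^{l+1}$ and applying Chebyshev's inequality gives

$$\big|\langle b_i^l,b_j^l\rangle-\tfrac2m\mathrm{tr}(D_i^lD_j^l)\langle b_i^{l+1},b_j^{l+1}\rangle\big|\lesssim m^{-1/2}.$$

For $l=L$, the same estimate holds directly. Combining these bounds,

$$\big|\langle x_i^l,x_j^l\rangle\langle b_i^{l+1},b_j^{l+1}\rangle-K_l(\theta_{ij})\big|\lesssim m^{-1/4}. \tag{13}$$

### F.2 Stability

Let $1\le R\le\sqrt m$. Let $\mathcal B$ be the set of weights whose layers are each within Frobenius distance $R$ of their initial value.

On $\mathcal B$, the forward recursion shows that $h_i^l$ moves by $\lesssim R$ and $x_i^l$ by $\lesssim Rm^{-1/2}$. At any point of $\mathcal B$, it follows that $\lesssim R^2m^{2/3}$ coordinates of $h_i^l$ have changed sign.

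Take $W',W''\in\mathcal B$. Let $\tilde D_i^l$ be the diagonal matrix of the secant slopes of ReLU between the two preactivations, using the usual slope when they coincide. Define $\tilde b_i^l$ by the backward recursion with $W''$ and $\tilde D$. Telescoping over the layers gives

$$f_{W''}(x_i)-f_{W'}(x_i)=\sum_l\big\langle\tilde b_i^{l+1},(W_l''-W_l')\,x_i^l(W')\big\rangle . \tag{14}$$

The entries of $\tilde D_i^l$ lie in $[0,1]$, and $\lesssim R^2m^{2/3}$ of them differ from those of $D_i^l$. Hence

$$m^{-1/2}\|(\tilde D_i^l-D_i^l)v_i^l\|\lesssim Rm^{-1/12}=:\zeta .$$

The backward recursion now gives $\|\tilde b_i^l-b_i^l\|\lesssim\zeta$. The case $W''=W'$ covers the gradients at $W'$.

Assume $\zeta\le1$. By (13) and (14), a step (1) between two points of $\mathcal B$ satisfies

$$\|r_{t+1}-(r_t-\mathbf K_\eta r_t)\|\lesssim\zeta\,\|\eta\|\,\|r_t\|. \tag{15}$$

With fixed activation patterns, $f$ is linear in each layer. Its mixed second derivative along $G_l$ and $G_{l'}$ is obtained by substituting these matrices for $W_l$ and $W_{l'}$. It is therefore $\lesssim m^{-1/2}\|G_l\|_F\|G_{l'}\|_F$. At points of $\mathcal B$ with $\|r\|\le\|r_0\|$, we obtain

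$$|\bar g_l-r^T\mathbf K_lr|+|\bar H_{ll'}-r^T\mathbf K_l\mathbf K_{l'}r|\lesssim\zeta\|r\|^2. \tag{16}$$

### F.3 Training

Let $A=\|\eta^*\|_1$, so that $1\le A\lesssim1$. By Appendix D, the depth assumption gives $\|\mathbf I-\mathbf K_{\eta^*}\|_{\mathrm{op}}\le\varepsilon/4$.

In the kernel regime, the damped rule returns the minimizer $\hat\eta$ of

$$\|r-\mathbf K_\eta r\|^2+\mu\|r\|^2\|\eta\|^2 .$$

Comparison with $\eta^*$ gives $\|r-\mathbf K_{\hat\eta}r\|\le\varepsilon\|r\|/2$ and $\|\hat\eta\|\le\sqrt2A$. Since $1/\mu\lesssim1$, (16) shows that, for small $\zeta$, the finite-width rule is well defined and differs from $\hat\eta$ by $\lesssim\zeta$.

Choose first $R=\Lambda^{C}\ge4A\sqrt{n+1}\,\|r_0\|$. Then choose the exponent in the width assumption so that $\zeta$ is below a sufficiently large negative power of $\Lambda$. At points of $\mathcal B$ with $\|r\|\le\|r_0\|$, both rules then satisfy $\|\eta\|\le2A$, and (16) gives $\|G_l\|_F\le\sqrt{n+1}\,\|r\|$.

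Suppose that the iterates up to time $t$ lie in $\mathcal B$ and satisfy $\|r_s\|\le\varepsilon^s\|r_0\|$. By time $t+1$, each layer has moved by at most

$$2A\sqrt{n+1}\sum_{s\le t}\varepsilon^s\|r_0\|\le R .$$

So the next iterate lies in $\mathcal B$, and (15) gives $\|r_{t+1}\|\le\varepsilon\|r_t\|$. This completes the induction. ∎
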